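# Discovering Causal Graphs That No One Knows in Causal Strategic Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

An institution can learn a causal graph by deploying scoring mechanisms and watching individuals respond. Existing guarantees assume that the individuals already know the graph. We remove this assumption. Each individual may act on her own wrong, nonlinear, acyclic causal model, and these models may be updated adversarially between rounds. We exhibit one random mechanism, a Poisson lottery, under which the distribution of an individual's action does not depend on her beliefs. For linear models, this gives a polynomial-time discovery algorithm whose sample complexity is independent of the beliefs. Our main theorem covers nonparametric additive noise models with arbitrary hidden confounding, under three classes of unknown costs. If any mechanism distinguishes two such models when individuals are fully informed, then the lottery distinguishes them whatever the individuals believe. For a common cost function, we determine exactly which models remain indistinguishable.

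## 1 Introduction

Scoring rules change the people they score. Applicants take courses, borrowers close accounts, and patients alter their diets. These actions are interventions, and their effects propagate along a causal graph. Designing a score that rewards real improvement is therefore a causal problem (Miller et al., 2020).

Yan, Gupta and Lipton (2023) showed that the responses can also supply the missing causal knowledge. In their framework of Causal Strategic Prediction (CSP), an institution deploys a sequence of mechanisms and orients the graph from the induced distributions. Their individuals, however, optimize against the true structural causal model (SCM). The institution learns something that everyone else already knows.

They close by asking what can be done when neither side knows the graph, and the individuals' misspecified graphs change during the interaction. The answer decides whether incentives can produce new causal knowledge. The difficulty is that actions are hidden. When two features move together, one may have caused the other, or a mistaken individual may have worked on both.

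### 1.1 Paper Contributions

We answer this question for individuals who each act on an arbitrary acyclic causal model.

We first show that wrong beliefs are a real obstacle. One fixed belief can hide an edge from every linear mechanism (Proposition 1). We then introduce a lottery that places prizes at random points of feature space. Every acyclic model preserves volume, so the lottery induces the same action distribution under every belief (Theorem 2). This yields a finite-sample algorithm for linear SCMs (Theorem 3).

Our main result is that **the individuals' causal knowledge is unnecessary for identification** (Theorem 4). Lottery data from an arbitrarily misinformed population determine how a fully informed population would respond to every mechanism. The theorem needs no graph skeleton, faithfulness, causal sufficiency or knowledge of the cost function. It also gives tests with exponentially small error when beliefs are updated adversarially within a compact family.

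Finally, we describe what is identified (Theorem 5 and Corollary 6). With a common cost function, the remaining ambiguity is an affine change of the feature noises. The structural equation of the outcome is then always identified. So is the effect of every manipulation on every individual, provided that no edge is linear.

## 2 Related Works

### 2.1 Causal Knowledge in Strategic Manipulation

Hardt et al. (2016) treat manipulation as gaming, and Kleinberg and Raghavan (2020) study when it is improvement. Shavit et al. (2020), Bechavod et al. (2021) and Harris et al. (2022) use responses to estimate a linear outcome equation. These methods need the deployed rules to move the relevant features, which can fail under wrong beliefs (Proposition 1). Yan et al. (2023) is the closest work. They recover general graphs, assuming informed individuals, causal sufficiency and forms of faithfulness.

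Efthymiou et al. (2025) analyze individuals who know the topology of a linear graph and hold Gaussian priors on its weights. Their subject is the effort chosen, and they do not learn the graph. Ghalme et al. (2021) consider ignorance of the classifier, and Spiegler (2016) models decisions made under a wrong graph. Braverman and Garg (2020) randomize classifiers to improve accuracy. We know of no earlier guarantee for graph discovery from individuals with arbitrary wrong graphs.

### 2.2 Causal Discovery

The estimation step of our linear algorithm is borrowed. It uses the joint diagonalization of backShift (Rothenhäusler et al., 2015) and the row matching of LiNGAM (Shimizu et al., 2006). backShift assumes that the shifts at different nodes are uncorrelated. Our contribution is a mechanism that makes this true.

Several other ingredients have precedents:

- Volume preservation by additive triangular maps is familiar from normalizing flows (Dinh et al., 2014).
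- Choice from Poisson menus appears in random utility theory (Dagsvik, 1994).
- Recovering a random set from its avoidance probabilities is classical (Molchanov, 2005). Work on unobserved menus, such as Aguiar and Kashaev (2019), observes the chosen alternative. Here the choice is hidden too, since individuals miss the points they aim for.
- Lemma 7 adapts the equal-variance argument of Peters and Bühlmann (2014) and Gao et al. (2020).
- Testing convex hypotheses against an adaptive adversary is studied by Brandão et al. (2014).

## 3 Causal Strategic Prediction with Misspecified Beliefs

Consider an admissions committee that sees grades and test scores. Some applicants think that coursework raises test scores, others think that test practice raises grades, and each cohort revises its views after watching the last. The committee wants to know which is true. It sees only the final applications.

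**Setup.** An individual has a state $V=(X,Y)\in\mathbb R^n\times\mathbb R$, with $n\ge2$, generated by an acyclic additive noise model
$$V_i=g_i(V_{\mathrm{pa}(i)})+U_i .$$
Each $g_i$ is continuous, and $\mathrm{pa}(i)$ lists the variables on which it actually depends. She also has a private budget $b>0$. The joint law of $(U,b)$ is arbitrary, so hidden confounding is allowed.

An action $a\in\mathbb R^n$ adds $a_i$ to the equation of $X_i$. The outcome $Y$ cannot be acted on directly. We write $\Phi_v(a)$ for the state reached from $v=(x,y)$, and $\phi_v(a)$ for its feature part.

The cost $c(a;x)$ is jointly continuous, vanishes at $a=0$, and tends to infinity with $\|a\|$. It depends on $a$ through $(|a_1|,\dots,|a_n|)$ and is strictly increasing in each of these. It need not be separable. A **world** $W$ consists of $g$, $c$ and the law of $(U,b)$, all unknown to the institution.

### 3.1 Modeling Beliefs

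A **shear** is a map $\psi:\mathbb R^n\to\mathbb R^n$ of the form
$$\psi_i(a)=a_i+h_i(a_j:j\prec i),$$
for some total order $\prec$ and continuous functions $h_i$. Solving any continuous acyclic SCM with additive actions gives a shear, even if that SCM has latent nodes or non-additive noise. In particular, $\phi_v$ is a shear.

An individual's **belief** is any shear $\psi$ with $\psi(0)=x$. It records the features she expects from each action. Both its order and its functions may be wrong. She is **informed** if $\psi=\phi_v$.

### 3.2 Individual's Best Response

Facing a mechanism $f:\mathbb R^n\to\mathbb R$, she chooses
$$a^*\in\arg\max\{f(\psi(a)):\ c(a;x)\le b\}.$$
We assume that she takes a maximizer of least cost, so a constant score leaves her unmoved. The true model then produces $\tilde V=\Phi_V(a^*)$.

**Interaction.** In each round, a new $(U,b)$ is drawn independently of the past. An adversary assigns the belief as a measurable, possibly random, function of $(U,b)$ and the whole history. The institution then draws and publishes a mechanism $f$, and observes $\tilde V$. It never sees the initial state, the belief or the action.

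## 4 Incentives That Do Not Depend on Beliefs

### 4.1 Linear Mechanisms Can Fail

On linear Gaussian models, the algorithms of Yan et al. deploy only linear scores. No choice of such scores suffices here.

**Proposition 1.** *There are two linear Gaussian worlds that orient one edge oppositely, and one fixed polynomial belief, under which every linear mechanism induces the same distribution in both worlds. With informed individuals, the mechanism $f=X_1$ improves $Y$ in one world and leaves it unchanged in the other.*

The individuals in this example believe that two irrelevant features are powerful levers, and never touch anything else. See Appendix B.

### 4.2 The Lottery

Draw two independent unit-rate Poisson processes $\Pi_1,\Pi_2$ on $\mathbb R^n$. The **lottery** gives score $2$ on $\Pi_2$, score $1$ on $\Pi_1$, and score $0$ elsewhere. It is redrawn in each round. Below, $|\cdot|$ denotes volume.

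**Theorem 2.** *Fix an individual with budget set $K=\{a:c(a;x)\le b\}$. Let $\tau=|K|$ and $t(a)=|\{a':c(a';x)\le c(a;x)\}|$. Whatever her belief, her action under the lottery has law*
$$e^{-2\tau}\delta_0+(1+e^{-\tau})\,e^{-t(a)}\,\mathbf 1_K(a)\,da .$$
*In particular, its coordinates have mean zero and are uncorrelated.*

**Proof Sketch.** The actions that she expects to win a prize are $\psi^{-1}(\Pi_1)$ and $\psi^{-1}(\Pi_2)$. Since $\psi$ preserves volume, these are unit-rate Poisson processes for every $\psi$. See Appendix B. ∎

Table 1 summarizes what we obtain from this mechanism.

| | Theorem 3 | Theorem 4 | Theorem 5 |
|---|---|---|---|
| SCM | Linear | Additive noise | Additive noise |
| Noise | Uncorrelated | Confounded | Confounded |
| Cost | Any | Classes C1–C3 | Class C1 |
| Conclusion | Efficient recovery | Beliefs are irrelevant to identification | Exact ambiguity |

*Table 1: Settings and guarantees. The classes are defined in Section 6.*

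## 5 Discovery Algorithm under Linear SCMs

Let $V=\Theta V+U$, where the coordinates of $U$ are uncorrelated with variances $\omega_i>0$. Let $A$ be the action under the lottery, padded with $A_Y=0$, and put $\rho_i=\mathbb E[A_i^2]/\omega_i$. By Theorem 2, these ratios depend only on the world.

> **Algorithm 1: Discovery by Lottery**
>
> 1. Deploy a constant score for $N$ rounds and the lottery for $N$ rounds. Let $\hat\Sigma_0,\hat\Sigma_1$ be the two sample covariances of the observed states.
> 2. Compute the $n+1$ generalized eigenvectors $\hat\Sigma_1w_k=\lambda_k\hat\Sigma_0w_k$, normalized by $w_k^\top\hat\Sigma_0w_k=1$.
> 3. By bottleneck matching, find the permutation $\pi$ that maximizes $\min_i|w_{\pi(i),i}|$.
> 4. Return the matrix $\hat\Theta$ for which row $i$ of $I-\hat\Theta$ is $w_{\pi(i)}^\top/w_{\pi(i),i}$.

**Theorem 3.** *Suppose that $|\rho_i-\rho_j|\ge\gamma$ for all $i\ne j$, where $0<\gamma\le1$. Let $L\ge2$ bound $\|I-\Theta\|$, each $\omega_i$ and $1/\omega_i$, and the sub-Gaussian norms of the vectors $U-\mathbb EU$ and $A$. There is an absolute constant $C$ such that, for $\varepsilon,\delta\in(0,1)$ and*
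$$N\ge L^C\,\frac{n+\log(1/\delta)}{\gamma^2\varepsilon^2},$$
*Algorithm 1 satisfies $\max_{ij}|\hat\Theta_{ij}-\Theta_{ij}|\le\varepsilon$ with probability at least $1-\delta$, against every adversary.*

Thresholding at $\varepsilon$ recovers the graph when all edge weights exceed $2\varepsilon$ in magnitude. The beliefs need not be linear, Lipschitz or close to the truth.

**Proof Sketch.** By Theorem 2, the observed states are i.i.d. however beliefs evolve. The matrix $I-\Theta$ diagonalizes both population covariances. Distinct ratios determine its rows, and acyclicity determines their labels. See Appendix C. ∎

## 6 Discovery under Nonlinear SCMs and Hidden Confounding

### 6.1 Recovering the Responses of Informed Individuals

Let $K_t(x)$ be the sublevel set of $c(\cdot;x)$ with volume $t$, so that the budget set is $K_\tau(x)$. Let $R_t(v)=\Phi_v(K_t(x))$ be the states that are truly reachable at this cost level. Primes refer to a second world.

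Call two worlds **equivalent** if $(V,\tau)$ has the same law in both and, for almost every $(v,\tau)$,
$$R_t(v)=R'_t(v)\qquad\text{for all }0<t\le\tau .$$

We consider three classes of worlds.

- **C1 (common cost).** The cost does not depend on $x$. Budgets remain private and may depend on $U$, so this also covers costs $\kappa(x)c(a)$.
- **C2 (analytic).** Each $g_i$ is real analytic. Each $c(\cdot;x)$ is real analytic with nonzero gradient away from $0$. This includes $\sum_i\kappa_i(x)a_i^2$.
- **C3 (weighted $\ell_p$).** For a fixed $p\in[1,\infty)\setminus\{2\}$, the cost is $\sum_i\kappa_i(x)|a_i|^p$. Each $g_i$ is $C^1$, and $U$ has full support. This includes heterogeneous linear costs.

**Theorem 4 (Main Theorem).** *Let $W$ and $W'$ belong to the same one of these classes. The following are equivalent.*

1. *The worlds are equivalent.*
2. *With informed individuals, every mechanism that admits best responses induces the same distribution in both worlds. (Remaining ties between states are broken by a common rule.)*
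3. *There are assignments of beliefs in $W$ and in $W'$, possibly different, under which one round of the lottery gives the same law of $(f,\tilde V)$.*

*Suppose that these conditions fail. Let $\mathcal B$ be any family of shears fixing $0$ that is compact under locally uniform convergence, such as all those with a given Lipschitz bound. Then there are a bounded statistic $\xi$ and a constant $\alpha>0$ such that the sign of $\sum_{r\le N}\xi(f_r,\tilde V_r)$ tells $W$ from $W'$ with error probability at most $e^{-\alpha N}$, against every adversary that assigns beliefs in $x+\mathcal B$.*

In particular, lottery data identify the risk and improvement of every mechanism for informed individuals. They therefore identify the Pareto front studied by Yan et al., without knowledge of the cost.

**Proof Sketch.** The substantial implication is $3\Rightarrow1$. Let $E=\psi(K_\tau(x))$ be the set that an individual believes she can reach.

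A high prize in $E$ makes her ignore all low prizes. Comparing draws with and without low prizes therefore isolates the individuals whose set $E$ avoids the high prizes. Varying the high prizes recovers the response conditional on the unobserved set $E$.

A variance argument shows that $E$ allows at most $n!$ starting points, and that $E$ and the starting point together determine the belief on the budget set. Each conditional group thus acts as a single individual. Moving one low prize across $E$ traces out her true reachable set, although she may miss every prize. Pairs of low prizes reveal her cost ordering. See Appendix D. ∎

### 6.2 What Is Identified

It remains to describe equivalence in causal terms. Fix a value $s$ of $U_Y$ and substitute for $Y$ in the feature equations:
$$g_i^s(x)=g_i\big(x,\,g_Y(x)+s\big),\qquad T_s(x)=\big(x_i-g_i^s(x)\big)_{i\le n}.$$
The shear $T_s$ maps the features to their noises $U_X=(U_1,\dots,U_n)$.

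**Theorem 5.** *Let $W,W'$ be in class C1. Suppose that in $W$ the noise has full support and the budgets are bounded away from zero. The worlds are equivalent if and only if all of the following hold.*

1. *The pair $(V,\tau)$ has the same law in both.*
2. *The difference $g_Y-g_Y'$ is constant. We absorb this constant into $U'_Y$.*
3. *For every $s$, there are an invertible matrix $Q_s$ and a vector $q_s$ with $T'_s=Q_sT_s+q_s$. For almost every value $(s,\tau)$ of $(U_Y,\tau)$, they satisfy $Q_sK_t=K'_t$ for all $t\le\tau$.*

**Proof Sketch.** The map $T'_s\circ T_s^{-1}$ preserves volume and carries translates of one symmetric set onto translates of another. It therefore has a mean value property. Its increments are bounded, so the Choquet–Deny theorem makes it affine. See Appendix E. ∎

Say that $W$ has a **linear edge** if, for some $s,i,j$ and $\beta\ne0$, the function $g_i^s(x)-\beta x_j$ does not depend on $x_j$. Let $K_*=K_{\operatorname{ess\,inf}\tau}$ be the smallest budget set.

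**Corollary 6.** *Two equivalent worlds satisfy $\Phi_v(a)=\Phi'_v(a)$ for all $v$ and $a$ in each of the following cases.*

- *(a) Both are in class C3.*
- *(b) They are as in Theorem 5, and $W$ has no linear edge.*
- *(c) They are as in Theorem 5, and both have independent noises. In $W$, either at most one of $U_1,\dots,U_n$ is Gaussian, or their variances are finite and the ratios $\int_{K_*}a_i^2\,da/\operatorname{Var}(U_i)$ are distinct.*

*If in addition $U_Y$ is independent of $U_X$ in both worlds, then the graphs coincide and all structural equations agree up to constants.*

Some conditions of this kind are necessary. Let $X_1,X_2$ be standard normal with correlation $1/2$. The model $X_1\to X_2$ with cost $a_1^2+\frac43a_2^2$ has the same reachable ellipses as the model $X_2\to X_1$ with cost $\frac43a_1^2+a_2^2$. Also, adding a multiple of $Y-g_Y(X)$ to the equation of a childless feature can be offset by confounding its noise with $U_Y$. Informed individuals resolve neither ambiguity.

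## 7 Discussion

**Incentives as Experiments.** With informed individuals, discovery through incentives can be read as a way of asking them for the graph. Theorem 4 shows that the same information is available when nobody has it. The institution needs individuals who act, and it does not need them to understand the consequences.

**Why Acyclic Beliefs Suffice.** A wrong graph distorts the location and shape of the set that an individual thinks she can reach. It cannot distort the volume. This fact gives Theorem 2. It also supplies a scale for costs on which all individuals agree, which Theorem 4 uses.

**Relation to Earlier Guarantees.** Yan et al. use a few deployments and observe each induced distribution exactly. We redraw the mechanism in every round and observe one individual. Our results do not reduce their number of deployments. Their first algorithm also allows non-additive true noise, which we do not treat.

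## 8 Future Work

Three limitations remain. First, the exponent $\alpha$ in Theorem 4 comes from compactness, and we give an efficient algorithm only for linear SCMs. Second, for general feature-dependent costs outside C1–C3, we identify $R_t(v)$ only for small $t$ (Lemma 10). Third, our individuals commit to one causal model and optimize it exactly. Individuals who average over models would smooth out isolated prizes and call for a different mechanism.

## A Proof Preliminaries

**Shears.** Solving for the coordinates in order shows that a shear is a homeomorphism, and that its inverse is a shear with the same order. By Fubini's theorem it preserves volume. With $s=y-g_Y(x)$, we have
$$\phi_v(a)=T_s^{-1}(T_s(x)+a),\qquad \Phi_v(a)=\big(\phi_v(a),\,g_Y(\phi_v(a))+s\big).\tag{1}$$

**Costs.** A level set of $c(\cdot;x)$ meets each axis-parallel line at most twice, so it is null. The cost increases strictly along rays from $0$. Hence the volume of a sublevel set increases continuously and strictly from $0$ to $\infty$, and $K_t(x)$ is well defined. Each $K_t(x)$ is a **symmetric body**: it is compact, equals the closure of its interior, contains a neighborhood of $0$, and is invariant under changing the sign of any coordinate.

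**Notation.** An individual's **perceived set** is $E=\psi(K_\tau(x))$, and $|E|=\tau$. Her **perceived cost** of a point $z$ is $\hat c(z)=c(\psi^{-1}(z);x)$. A **population** is a world together with a conditional law of $\psi$ given $(U,b)$.

**Lemma 7.** *Let $K,K'$ be symmetric bodies, and let $\psi,\psi'$ be shears with $\psi(K)=\psi'(K')=E$. If (i) the shears have the same order, or (ii) $K=K'$, then $\psi^{-1}=\psi'^{-1}$ on $E$.*

*Proof.* Let $M$ be uniform on $E$. Then $A=\psi^{-1}(M)$ and $A'=\psi'^{-1}(M)$ are uniform on $K$ and $K'$, and
$$M_i=A_i+h_i(A_{\prec i})=A'_i+h'_i(A'_{\prec' i}).$$
By symmetry, each coordinate of $A$ has mean zero given the others. The same holds for $A'$.

In case (i), the vectors $A_{\prec i}$, $A'_{\prec i}$ and $M_{\prec i}$ generate the same $\sigma$-field. So $A_i$ and $A'_i$ both equal $M_i-\mathbb E[M_i\mid M_{\prec i}]$.

In case (ii), induct along $\prec$. If $A_j=A'_j$ for all $j\prec i$, then $A_i=A'_i+\zeta$, where $\zeta=h'_i(A'_{\prec' i})-h_i(A'_{\prec i})$. This is a bounded function of the coordinates of $A'$ other than $i$. Hence $\mathbb E A_i^2=\mathbb E A_i'^2+\mathbb E\zeta^2$. Since $A$ and $A'$ have the same law, $\zeta=0$ almost surely.

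In both cases the inverses agree almost everywhere on $E$. They are continuous and $E$ is the closure of its interior, so they agree on $E$. ∎

The starting point $x$ is the unique zero of $\psi^{-1}$. By (i), each set $E$ is therefore compatible with at most $n!$ starting points, over all worlds.

A matrix is **monomial** if it has exactly one nonzero entry in each row and column.

**Lemma 8.** *If $\psi,\psi'$ are shears and $\psi=\psi'\circ Q$ for a monomial matrix $Q$, then $Q=I$.*

*Proof.* Write $Qe_j=\lambda_je_{\pi(j)}$. Changing $a_j$ changes $\psi_{\pi(j)}(a)$ at rate $\lambda_j\neq0$. So $j\preceq\pi(j)$ in the order of $\psi$, for every $j$. This forces $\pi$ to be the identity, and then $\lambda_j=1$. ∎

## B Deferred Material from Section 4

**Proof of Proposition 1.** Let $(X_1,X_2)$ be standard normal with correlation $1/2$, generated by $X_1\to X_2$ in $W$ and by $X_2\to X_1$ in $W'$. In both worlds, $X_3,X_4$ are isolated standard normal nodes, and $Y=X_2+U_Y$ with independent standard normal $U_Y$. Take $b=1$ and
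$$c(a)=|a_1|+|a_2|+a_3^2+a_4^2,\qquad \psi(a)=x+a+\big(2(a_3^2-a_4^2),\,4a_3a_4,\,0,\,0\big).$$

Let $f(x)=w^\top x$. If $w_1=w_2=0$, the least-cost rule gives $a_1=a_2=0$. Otherwise, optimizing over $a_1,a_2$ leaves the gain
$$w_3a_3+w_4a_4+2w_1(a_3^2-a_4^2)+4w_2a_3a_4+(1-a_3^2-a_4^2)\max(|w_1|,|w_2|)$$
on the unit disc. Its quadratic part has the positive eigenvalue $2\sqrt{w_1^2+w_2^2}-\max(|w_1|,|w_2|)$. So every maximizer lies on the unit circle, and again $a_1=a_2=0$. The individuals solve the same problem in both worlds and move only the isolated nodes, so the induced distributions agree.

Informed individuals answer $f=X_1$ with $a=e_1$ in both worlds. This raises $Y$ by $1/2$ in $W$ and by $0$ in $W'$. ∎

**Proof of Theorem 2.** By the mapping theorem for Poisson processes, $\psi^{-1}(\Pi_1)$ and $\psi^{-1}(\Pi_2)$ are independent unit-rate Poisson processes. Almost surely their points have distinct positive costs.

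The individual takes the cheapest point of $\psi^{-1}(\Pi_2)\cap K$. By the Mecke formula (Last and Penrose, 2017), this contributes the density $e^{-t(a)}$ on $K$. With probability $e^{-\tau}$ there is no such point, and she applies the same rule to $\Pi_1$. With probability $e^{-2\tau}$ there is no point of either kind, and she takes $a=0$. The resulting law is invariant under each sign change, which gives the moment claims. ∎

## C Deferred Material on Algorithm 1

**Proof of Theorem 3.** We write $\lesssim$ for inequalities that hold up to an absolute power of $L$. By Theorem 2, the conditional law of $(U,A)$ given the past is the same in every lottery round and for every adversary. So the observed states $(I-\Theta)^{-1}(U+A)$ are i.i.d. Moreover $\mathbb E[A\mid U]=0$, and $\mathbb E[A_iA_j]=0$ for $i\ne j$.

Let $G=\operatorname{diag}(\omega)^{-1/2}(I-\Theta)$ and $\Lambda=\operatorname{diag}(\rho)$. The population covariances satisfy
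$$G\Sigma_0G^\top=I,\qquad G\Sigma_1G^\top=I+\Lambda,$$
and $\|G\|,\|\Lambda\|\lesssim1$. Put $S_k=G\hat\Sigma_kG^\top$ and $\eta=\sqrt{(n+\log(1/\delta))/N}$. The sub-Gaussian covariance bound (Vershynin, 2018, Section 4.7) gives, with probability at least $1-\delta$,
$$\|S_0-I\|+\|S_1-I-\Lambda\|\lesssim\eta .$$
For $C$ large enough, it follows that $\|S_0^{-1/2}-I\|\lesssim\eta$ and $\|S_0^{-1/2}S_1S_0^{-1/2}-I-\Lambda\|\lesssim\eta$.

The vectors of step 2 are $G^\top S_0^{-1/2}u_k$, where the $u_k$ are the unit eigenvectors of $S_0^{-1/2}S_1S_0^{-1/2}$. By the Davis–Kahan theorem (Vershynin, 2018, Section 4.5), after relabeling and changing signs, $\|u_i-e_i\|\lesssim\eta/\gamma$. Hence
$$\zeta:=\max_i\|w_i-G^\top e_i\|\lesssim\eta/\gamma .$$

Each diagonal entry of $G$ is at least $L^{-1/2}$. Since $G$ is triangular in the causal order, every other permutation selects a zero entry. So step 3 finds the correct labels once $\zeta<L^{-1/2}/2$. Step 4 then divides by entries of size at least $L^{-1/2}/2$, and each row has error $\lesssim\eta/\gamma$. This is at most $\varepsilon$ for $C$ large enough. ∎

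## D Deferred Material on Theorem 4

In Sections D.1 and D.2, fix two populations with the same law of $(f,\tilde V)$ under the lottery. Their worlds may be any worlds allowed in Section 3. For a finite set $F$, let $\tilde V^F$ be an individual's state after responding to the score $\mathbf 1_F$. Thus $\tilde V^\varnothing=V$.

### D.1 Conditioning on the Perceived Set

**Lemma 9.** *There is a countable dense set $Z\subset\mathbb R^n$ with the following properties. In both populations, the points of $Z$ almost surely have distinct perceived costs. With $\sigma=E\cap Z$, the pair $(\sigma,\tilde V^F)$ has the same law in both populations for every finite $F\subset Z$, including $F=\varnothing$.*

*Proof.* **Finite mechanisms.** For disjoint finite sets $S,F$, let $\mathcal D(S,F)$ be the distribution induced by the score $2\cdot\mathbf 1_S+\mathbf 1_F$. Condition on the restriction of the lottery to $[-k,k]^n$ being $(S,F)$. The conditional law of $\tilde V$ is within $\Pr(E\not\subset[-k,k]^n)$ of $\mathcal D(S,F)$ in total variation. This probability tends to zero as $k\to\infty$. Hence $\mathcal D(S,F)=\mathcal D'(S,F)$ for Lebesgue-almost every configuration of each size.

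Draw $Z$ as an infinite i.i.d. Gaussian sequence. Almost surely it is dense, and the equality holds for all disjoint finite $S,F\subset Z$. Level sets of perceived costs are null, so by Fubini's theorem the claim about distinct costs also holds almost surely. Fix such a $Z$. We view $\sigma$ as a random element of $\{0,1\}^Z$. It is an infinite set whose closure is $E$.

**Screening.** If $E$ meets $S$, the individual takes her cheapest point of $S$, whatever $F$ is. Otherwise she responds to $F$ alone. Therefore
$$\mathcal D(S,F)-\mathcal D(S,\varnothing)=\mathbb E\big[\mathbf 1\{\sigma\cap S=\varnothing\}\,(\delta_{\tilde V^F}-\delta_V)\big].$$
So the right side is the same in both populations. This remains true when $S$ and $F$ overlap, since replacing $F$ by $F\setminus S$ does not change the right side.

The events $\{\sigma\cap S=\varnothing\}$ form a $\pi$-system that contains the whole space and generates the Borel sets of $\{0,1\}^Z$. Let $\lambda$ be the sum of the two laws of $\sigma$. Disintegrate the populations as $\int P_\sigma\,d\lambda$ and $\int P'_\sigma\,d\lambda$, where $P_\sigma,P'_\sigma$ have mass at most one. There are countably many $F$, so for $\lambda$-almost every $\sigma$ and all $F$,
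$$P_\sigma(V\in\cdot)-P'_\sigma(V\in\cdot)=P_\sigma(\tilde V^F\in\cdot)-P'_\sigma(\tilde V^F\in\cdot).\tag{2}$$

**Both sides vanish.** Fix such a $\sigma$, and let $\mathcal X$ be the set of at most $n!$ starting points compatible with its closure $E$. The left side of (2) is concentrated on $\mathcal X\times\mathbb R$. For $z\in\sigma$, put
$$p_z=(P_\sigma+P'_\sigma)\big(\tilde V^{\{z\}}\in\mathcal X\times\mathbb R\big).$$
Taking $F=\{z\}$ in (2) shows that the left side has total variation at most $p_z$.

For each individual, the map $z\mapsto\phi_v(\psi^{-1}(z))$ is injective. So at most $n!$ targets lead her into $\mathcal X$, and $\sum_{z\in\sigma}p_z\le2\,n!$. Since $\sigma$ is infinite, $\inf_zp_z=0$. The left side of (2) is therefore zero, and so is the right side for every $F$. ∎

Since $\sigma$ determines $\tau=|E|$, the pair $(V,\tau)$ has the same law in both worlds.

### D.2 Main Lemma

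**Lemma 10.** *For almost every $v$, we have $R_t(v)=R'_t(v)$ for all sufficiently small $t$. If both worlds are in class C1, then for almost every $(v,\tau)$ this holds for all $t\le\tau$.*

*Proof.* Condition on a value of $\sigma$ at which the conditional laws of all $\tilde V^F$ agree. The starting point takes finitely many values, with the same probabilities in both populations. Fix one value $x$ of positive probability, and call the others $x^1,\dots,x^m$. Let $\nu$ be the conditional law of $Y$ given $X=x$, which is common to both populations.

In the first population, everyone who starts at $x$ has budget set $K_{|E|}(x)$. By Lemma 7(ii), they share one map $\psi^{-1}$ on $E$, and hence one perceived cost $\hat c$ on $E$. The second population likewise has one $\psi'^{-1}$ and one $\hat c'$. The same is true at each $x^l$. In class C1 the budget set does not depend on $x$, so Lemma 7(ii) also gives $m=0$.

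**Isolating one group.** Let
$$O=\{z\in E:\ \hat c(z)<\hat c(x^l)\text{ and }\hat c'(z)<\hat c'(x^l)\text{ for all }l\}.$$
This set is relatively open in $E$ and is a neighborhood of $x$. It equals $E$ if $m=0$. The set $O\cap Z$ is dense in $O$.

Take a nonempty finite $F\subset O\cap Z$, and add to it points $z^l\in\sigma$ that tend to $x^l$. Eventually the group at $x$ responds as it would to $F$ alone. The group at $x^l$ eventually chooses $z^l$, so its action tends to zero and its final states tend to its initial states. Those initial states have the same law in both populations. Pass to the weak limit and subtract them. It follows that $\tilde V^F$ has the same law in the two groups at $x$.

**Matching individuals.** Given $F$, the first group takes a single action $a$, and the second takes a single action $a'$. The equations of the ancestors of $Y$ do not involve $Y$. So $\tilde Y=Y+\Delta$ in the first group and $\tilde Y=Y+\Delta'$ in the second, for constants $\Delta,\Delta'$. Distinct translates of $\nu$ are different measures, so $\Delta=\Delta'$.

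In each group, $\tilde X$ is a function of $\tilde Y$. The joint laws agree, so these functions agree almost everywhere. That is, $\Phi_{(x,y)}(a)=\Phi'_{(x,y)}(a')$ for $\nu$-almost every $y$. Fix $y$ for which this holds for all of the countably many $F$, and put $v=(x,y)$.

**Tracing the reachable sets.** Taking $F$ to be a singleton and using continuity gives
$$\Phi_v\circ\psi^{-1}=\Phi'_v\circ\psi'^{-1}\quad\text{on }O.\tag{3}$$
This map is injective, so the two groups choose the same point from each two-element set $F$. By density and continuity, there are no $z_1,z_2\in O$ with $\hat c(z_1)<\hat c(z_2)$ and $\hat c'(z_1)>\hat c'(z_2)$.

Let $E_t=\psi(K_t(x))$ and $E'_t=\psi'(K'_t(x))$. These are sublevel sets of $\hat c$ and $\hat c'$. They lie in $O$ for small $t$, and for all $t\le\tau$ when $m=0$. For such $t$ they are nested, since points $z_1\in E_t\setminus E'_t$ and $z_2\in E'_t\setminus E_t$ would form a forbidden pair. Both have volume $t$ and equal the closures of their interiors, so $E_t=E'_t$. Applying (3) gives $R_t(v)=R'_t(v)$. ∎

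### D.3 Proof of Theorem 4

**$1\Rightarrow2\Rightarrow3$.** An informed individual maximizes the score over $R_\tau(v)$. Among the maximizers, she selects a state that lies in $R_t(v)$ for the least $t$. So her set of optimal states is the same in equivalent worlds, which gives 2. For 3, assign correct beliefs in both worlds.

**$3\Rightarrow1$ in class C1.** This is Lemmas 9 and 10.

For the other classes, fix $v$ such that $R_t(v)=R'_t(v)$ for small $t$. By (1),
$$\phi_v(K_t(x))=\phi'_v(K'_t(x))\ \text{ for small }t,\qquad g_Y-g'_Y\text{ is constant near }x.\tag{4}$$

**$3\Rightarrow1$ in class C2.** By analyticity, $g_Y-g'_Y$ is constant everywhere. Define $\Gamma(z)=c(\phi_v^{-1}(z);x)$, and define $\Gamma'$ likewise. Both are analytic with nonzero gradient on the connected set $\mathbb R^n\setminus\{x\}$. By (4) they have the same level sets near $x$, so the $2\times2$ minors of $(\nabla\Gamma,\nabla\Gamma')$ vanish there. By analyticity, the minors vanish everywhere.

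Each positive level set of $\Gamma$ or $\Gamma'$ is a smooth hypersurface. It is connected, since the corresponding level set of the cost projects radially and homeomorphically onto a sphere, and $n\ge2$. So each function is constant on the level sets of the other. The two families of level sets therefore coincide, and so do the compact regions that they enclose. Matching volumes extends (4) to all $t$. By (1), $R_t(v)=R'_t(v)$ for all $t$.

**$3\Rightarrow1$ in class C3.** Here $K_t(x)=t^{1/n}K_1(x)$. Rescaling (4) and letting $t\to0$ shows that $J=D\phi'_v(0)^{-1}D\phi_v(0)$ maps $K_1(x)$ onto $K'_1(x)$. These are weighted $\ell_p$ balls. For $p\ne2$, every linear isometry of $\ell_p^n$ is a signed permutation (Lamperti, 1958), so $J$ is monomial. Both derivatives are linear shears, so $J=I$ by Lemma 8.

Thus, for almost every $v$,
$$D\phi_v(0)=D\phi'_v(0),\qquad K_1(x)=K'_1(x),\qquad \nabla g_Y(x)=\nabla g'_Y(x).$$
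Full support and continuity extend these identities to every $v$. We may then take $g_Y=g'_Y$. By (1), $DT_s=DT'_s$ everywhere, so $T'_s=T_s+q_s$ for some vector $q_s$. Hence $\Phi_v=\Phi'_v$ for every $v$, and the worlds are equivalent.

**Testing under updated beliefs.** Write $\psi=x+\beta$. Consider all laws of $(V,b,\beta)$ with $\beta\in\mathcal B$ and with the $(V,b)$-marginal of $W$. This set is convex, tight and weakly closed, so it is weakly compact. Let $\mathcal P$ be the corresponding set of laws of $(f,\tilde V)$, where point configurations carry the vague topology. Define $\mathcal P'$ likewise.

The map from the first set to $\mathcal P$ is affine. To see that it is continuous, let $(v_k,b_k,\beta_k)\to(v,b,\beta)$. Choose $r$ with $c(re_i;x)>b$ for all $i$. The budget sets eventually lie in $[-r,r]^n$. So the perceived sets are uniformly bounded, and only finitely many prizes matter. Also $\psi_k^{-1}(z)\to\psi^{-1}(z)$ for each $z$, as one sees by passing to subsequences with a fixed order and solving coordinate by coordinate.

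For almost every lottery, the limiting perceived costs of the prizes are distinct and differ from $0$ and $b$. So eventually the same prize is chosen, or none is, and the final states converge. Dominated convergence gives continuity.

Hence $\mathcal P$ and $\mathcal P'$ are convex and weakly compact. They are disjoint because condition 3 fails. By the Hahn–Banach theorem, a bounded continuous function separates them strictly. After shifting and scaling it, we have $|\xi|\le1$, with $\mathbb E\xi\ge\theta$ on $\mathcal P$ and $\mathbb E\xi\le-\theta$ on $\mathcal P'$, for some $\theta>0$.

In world $W$, the conditional law of each round given the past lies in $\mathcal P$, whatever the adversary does. The Azuma–Hoeffding inequality gives
$$\Pr\Big(\sum_{r\le N}\xi(f_r,\tilde V_r)\le0\Big)\le e^{-N\theta^2/2}.$$
The bound in $W'$ is symmetric. ∎

## E Deferred Material on Theorem 5

We use two classical results.

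- **Choquet–Deny (1960).** Let $\mu$ be a probability measure whose support generates a dense subgroup of $\mathbb R^n$. Every bounded continuous $h$ with $h(u)=\int h(u+a)\,d\mu(a)$ for all $u$ is constant.
- **Darmois–Skitovich** (see Kagan et al., 1973). If two linear forms in independent random variables are independent, then every variable with a nonzero coefficient in both is Gaussian.

**Proof of Theorem 5.** If $g_Y=g'_Y$ and $T'_s=Q_sT_s+q_s$, then (1) gives
$$\Phi_v(a)=\Phi'_v(Q_sa),\qquad s=y-g_Y(x).\tag{5}$$
In that case $R_t(v)=R'_t(v)$ holds exactly when $Q_sK_t=K'_t$. This proves sufficiency. For necessity, it remains to derive condition 2 and the affine relation from equivalence.

Let $K=K_*$ and $K'=K'_*$, which have the same volume. We have $\Phi_v(K)=\Phi'_v(K')$ for almost every $v$. Both sides are continuous in $v$ in the Hausdorff metric, and $V$ has full support, so this holds for every $v$. As in (4), $g_Y-g'_Y$ is locally constant, and hence constant. Take it to be zero.

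Fix $s$ and let $H=T'_s\circ T_s^{-1}$. This is a volume-preserving homeomorphism, and (1) gives
$$H(u+K)=H(u)+K'\qquad\text{for all }u .$$
So $H$ carries the uniform law on $u+K$ to the uniform law on $H(u)+K'$. The latter has mean $H(u)$, and therefore
$$H(u)=\frac1{|K|}\int_KH(u+a)\,da .$$

For $k\in K$, the function $u\mapsto H(u+k)-H(u)$ has the same mean value property and takes values in the bounded set $K'$. By the Choquet–Deny theorem it is constant. Every vector is a finite sum of elements of $K$, so $H(u+k)-H(u)=H(k)-H(0)$ for all $u$ and $k$. A continuous additive map is linear. Hence $H(u)=Q_su+q_s$, and $Q_s$ is invertible. ∎

The proof also shows that $Q_sK_*=K'_*$ for every $s$, and that $Q_s$ and $q_s$ are continuous in $s$.

**Proof of Corollary 6.** Case (a) was shown in Section D.3. In the other cases, by (5) it suffices to show that $Q=Q_s$ is the identity. Let $D,D'$ be the covariance matrices of the uniform laws on $K_*,K'_*$. They are positive and diagonal, and $QDQ^\top=D'$. Equivalently,
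$$Q^\top D'^{-1}Q=D^{-1}.\tag{6}$$

*Case (b).* Suppose that $S=\{j:Qe_j\ne e_j\}$ is nonempty. If $j\notin S$, then (6) shows that row $j$ of $Q$ is $e_j^\top$. So $Q$ is block diagonal with respect to $S$, and
$$(T'_s)_S=Q_{SS}(T_s)_S+(q_s)_S .$$
Let $j$ be the last element of $S$ in the causal order of $W'$. Adding $r$ to $x_j$ adds $re_j$ to $(T'_s)_S$. It therefore adds $rQ_{SS}^{-1}e_j$ to $(T_s)_S$, at every $x$.

Entry $j$ of $Q_{SS}^{-1}e_j$ is $1$, because $T_s$ is a shear. Since $Qe_j\ne e_j$, some other entry $i$ is nonzero. So $g_i^s$ has a constant nonzero slope in $x_j$. This is a linear edge, which is a contradiction.

*Case (c).* The law of $V$ is the same in both worlds. Conditioning on $U_Y=s$ shows that $Q_sU_X+q_s$ has the law of $U'_X$ for almost every $s$. In particular, its coordinates are independent.

Suppose that at most one $U_j$ is Gaussian. By the Darmois–Skitovich theorem, all columns of $Q$ but at most one have a single nonzero entry. By (6), so does the remaining column.

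Suppose instead that the ratios are distinct. Let $\Omega,\Omega'$ be the diagonal covariance matrices of $U_X,U'_X$. From $Q\Omega Q^\top=\Omega'$ and $QDQ^\top=D'$, we get $D'\Omega'^{-1}=Q(D\Omega^{-1})Q^{-1}$. So the columns of $Q$ are eigenvectors of a diagonal matrix with distinct entries.

Either way $Q$ is monomial, and (5) and Lemma 8 give $Q=I$. Full support and continuity extend this to every $s$.

*The graph.* In all three cases we now have $T'_s=T_s+q_s$. If $U_Y$ is independent of $U_X$ in both worlds, then $U_X+q_s$ has the same law for almost every $s$. So $q_s$ is almost everywhere constant, and by full support and continuity it is constant. Hence each $g_i-g'_i$ is constant on $\mathbb R^{n+1}$, and the graphs coincide. ∎
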